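# Polynomial Equations for Solutions to Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Valeriote determined the finite structures over which the solution space of an unknown conjunctive query can be learned. The simplest such structures are those that define linear equations. We ask whether the others are learnable for a different reason, and we show that they are not. A structure lies on the learnable side of their dichotomy if and only if its solution spaces are defined by polynomial equations of bounded degree over finitely many prime fields, and we identify exactly which primes are needed. This is a new characterization of the finite algebras with few subpowers. We also determine the growth rate of the number of solution spaces, closing a factor-$n$ gap in the exponent. Finally, we classify the learnability of unions of $t\ge 3$ conjunctive queries without membership queries, under a lattice assumption. The boundary lies between one prime and two.

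**Keywords:** concept learning, conjunctive queries, few subpowers, low-degree polynomials, tame congruence theory

## 1. Introduction

We first pose our question, then review earlier work and summarize the answer.

### 1.1. Overview

Each finite relational structure $\mathbf B$ gives rise to a problem $\mathcal C_{\rm CQ}(\mathbf B)$, that of learning the solution space of an unknown conjunctive query evaluated on $\mathbf B$. Chen and Valeriote (2019) proved that this problem is learnable when the polymorphisms of $\mathbf B$ generate a congruence modular variety, and is cryptographically hard otherwise. We call structures of the first kind *modular*. Here are three examples.

**Example 1** *Let $\mathbf Z_m$ have universe $\mathbb Z_m$ and the relations $x+y=z$ and $x=1$. For prime $m$, the solution spaces are affine subspaces and are learned by Gaussian elimination. For $m=4$, write $x_i=u_i+2v_i$ in binary. Then $\sum x_i=0$ becomes the system $\sum u_i=0$, $\sum v_i+\sum_{i<j}u_iu_j=0$ over $\mathbb F_2$.*

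**Example 2** *Over the Boolean structure whose relations are the 2-clauses, each solution space is defined by 2-clauses. A 2-clause is a quadratic equation over any field.*

**Example 3** *Let $G$ be a finite group, such as $S_4$ or $A_5$. Any structure whose relations are cosets of subgroups of powers of $G$ is modular.*

In the first two examples, one can learn by treating each monomial as a new variable and doing linear algebra. In the third, no equations over a field are apparent, and a general modular structure need not come from a group at all. Each basic relation of $\mathbf B$ has equations of bounded degree, but eliminating existential quantifiers can raise the degree without bound. Our question is: *is every learnable problem $\mathcal C_{\rm CQ}(\mathbf B)$ a problem of linear algebra on monomials of bounded degree?*

### 1.2. Related Previous Work

The learning algorithm for modular structures is due to Idziak et al. (2010). It represents a relation by generators and uses a *$k$-edge polymorphism*, which exists by a theorem of Barto (2018). Berman et al. (2010) showed that edge terms characterize the algebras with *few subpowers*. For the least possible $k$, they placed the logarithm of the number of $n$-ary subpowers between $\Omega(n^{k-1})$ and $O(n^k)$.

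The closest structural result is the description of critical relations by Kearnes and Szendrei (2012), from which our proofs start. In a *residually small* variety, that description reduces critical relations of large arity to relations on affine algebras. Bulatov et al. (2019) and Bulín and Kompatscher (2023) exploit this case, and the latter obtain definitions of length $O(n^{\max(2,k-1)})$ in it. Residual smallness already fails for nonabelian $p$-groups, and we do not assume it.

Low-degree polynomials are known to describe the *operations* of $p$-groups (Barrington et al., 1990) and of supernilpotent algebras (Aichinger, 2019). Such a description fails for general modular structures, whose polymorphisms can include all operations on the universe. Our result concerns their *relations*.

Learning by linear closure is classical (Helmbold et al., 1992). The contrast between prime-power and other moduli underlies the pseudorandom functions studied by Boneh et al. (2018) and Chen et al. (2025).

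### 1.3. Contributions

We answer the question affirmatively. To $\mathbf B$ we attach a set $\pi(\mathbf B)$ of primes. If $\mathbf B$ is modular, each solution space is defined by constraints of bounded arity together with equations of degree at most $|B|/p$ over the fields $\mathbb F_p$, $p\in\pi(\mathbf B)$. Modularity is necessary, each of these primes is necessary, and the degree bound is attained (Theorem 8). Consequently, a learnable problem with $\pi(\mathbf B)\neq\emptyset$ is equivalent to learning linear equations modulo a squarefree integer (Corollary 9).

The answer has a quantitative counterpart. Given its projections onto fewer than $k$ coordinates, a solution space is specified by $O(n^2)$ bits, as a linear system is. For $k\ge3$ this shows that the lower bound of Berman et al. is the true growth rate (Theorem 10).

Equations over one field can be multiplied, so they also describe unions. We deduce a dichotomy for unions of $t\geq3$ conjunctive queries over all finite structures (Theorem 11). Its negative half is our only conditional result, and it concerns learning without membership queries.

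## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. The projections of a tuple $y$ and a relation $R$ onto a set $I$ of coordinates are $y_I$ and $R_I$.

### 2.1. Concept Learning

We use the learning models of Chen and Valeriote (2019). A problem is *polynomially predictable* if a polynomial-time algorithm, given random classified examples from an arbitrary distribution, classifies a fresh example with error at most a given $\epsilon$. No membership queries are allowed.

A *reduction* is a prediction-preserving reduction (Pitt and Warmuth, 1990). It consists of a polynomial-time map on examples and a polynomially size-bounded map on concept names that together preserve membership. Predictability transfers backwards along reductions.

### 2.2. Problems

Structures have finite universes and finite signatures. A *conjunctive query* is built from atoms, including equalities, by conjunction and existential quantification. The relation that it defines is its *solution space*. In the problem $\mathcal C^t_{\rm UCQ}(\mathbf B)$, the concept names are disjunctions of at most $t$ conjunctive queries with the same free variables. Let $\mathcal C_{\rm PF}$ be the problem of predicting propositional formulas.

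**Theorem 1** *(from Chen and Valeriote, 2019, Theorem 14) If $\mathbf B$ is not modular, then $\mathcal C_{\rm PF}$ reduces to $\mathcal C_{\rm CQ}(\mathbf B)$.*

An *LWE sample* for a secret $s\in\mathbb Z_Q^n$ is a pair $(a,\langle a,s\rangle+e)$. Here $a\in\mathbb Z_Q^n$ is uniform, and $e$ is a centered Gaussian of standard deviation $\sqrt n$, rounded to an integer. The *LWE hypothesis* states that, for each efficiently computable $Q=\Theta(n^{4/5})$, no randomized algorithm running in time $2^{o(\sqrt n)}$ distinguishes a source of LWE samples for a uniform secret from a source of uniform pairs with constant advantage. These parameters lie in the range of the worst-case lattice reductions of Regev (2009) and Peikert et al. (2017).

### 2.3. Equations

A function from a product of finite sets to $\mathbb F_p$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. Equivalently, it is a polynomial of degree at most $d$ in the indicators of the conditions $x_i=b$. Degree is subadditive under products, and it does not increase when maps are applied to the individual coordinates.

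For $x\in B^n$, let $v_d(x)$ be the 0/1 vector listing the truth values of all conditions $x_I=c$ with $|I|\le d$. It has length $O(n^d)$. The functions of degree at most $d$ are the linear forms in $v_d(x)$.

**Definition 2** *Let $\Pi$ be a set of primes. A relation $R\subseteq B^n$ is* $(\Pi,d)$-algebraic *if, for each $y\notin R$, there are $p\in\Pi$ and $f:B^n\to\mathbb F_p$ of degree at most $d$ such that $f$ vanishes on $R$ and $f(y)\ne0$.*

## 3. Algebras and Reducibility

This section collects the algebraic facts that we use and shows how a structure simulates linear equations.

### 3.1. Algebras and Varieties

Let $\mathbb A(\mathbf B)$ be the algebra of polymorphisms of $\mathbf B$. The nonempty solution spaces over $\mathbf B$ are exactly the nonempty *subpowers* of $\mathbb A(\mathbf B)$, that is, subuniverses of its finite powers (Geiger, 1968). Let $\mathbf B^*$ be the expansion of $\mathbf B$ by all singleton unary relations. The operations of $\mathbb A(\mathbf B^*)$ are the idempotent polymorphisms of $\mathbf B$.

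An idempotent algebra is *affine* if it carries an abelian group for which $x-y+z$ is a term operation and all operations are group homomorphisms.

**Definition 3** *For a finite idempotent algebra $\mathbb A$, let $\pi(\mathbb A)$ be the set of primes that divide the size of some affine homomorphic image of a subalgebra of $\mathbb A$. Put $\pi(\mathbf B)=\pi(\mathbb A(\mathbf B^*))$.*

A finite algebra has *few subpowers* if it has $2^{n^{O(1)}}$ subpowers of arity $n$. This holds if and only if it has a $k$-edge term for some $k\ge2$, and it implies that the generated variety is congruence modular (Berman et al., 2010). For algebras of the form $\mathbb A(\mathbf B)$, modularity conversely implies few subpowers (Barto, 2018). Edge terms are idempotent.

We use edge terms through the following equivalent condition (Kearnes and Szendrei, 2012, Theorem 3.5). There is a $(k+3)$-ary term $P$ satisfying

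$$P(x,x,y;\,z,y,\dots,y)=y,\qquad P(y,x,x;\,y,\dots,y,z,y,\dots,y)=y,$$

where in the second identity $z$ occupies any one of the positions $2,\dots,k$ after the semicolon.

A *polynomial operation* of an algebra is a term operation with some arguments replaced by constants.

**Proposition 4** *(Freese and McKenzie, 1987, Chapters 5–7) A congruence modular variety has a ternary term $\mathsf d$ such that the following hold in its members. Any Mal'cev term can serve as $\mathsf d$.*

1. *Congruences $\sigma,\alpha$ with $[\sigma,\sigma]\le\alpha$ permute.*
2. *On a class of an abelian congruence, $\mathsf d$ is the operation $x-y+z$ of an abelian group, whose zero can be chosen freely. A unary polynomial operation that fixes the zero restricts to a group endomorphism. In an idempotent algebra, the class is an affine subalgebra.*
3. *If $\zeta$ is central and $F$ is a polynomial operation, then $F(\mathsf d(\bar x,\bar y,\bar z))=\mathsf d(F(\bar x),F(\bar y),F(\bar z))$ whenever $\bar x$ and $\bar y$ are $\zeta$-related in each entry.*
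4. *In a finite nilpotent algebra, all classes of a given congruence have the same size.*

Let $\mu$ be a minimal nonzero congruence of a finite algebra $\mathbb C$. A *$\mu$-minimal set* is an inclusion-minimal range of a unary polynomial operation that is nonconstant on some $\mu$-class. For such a set $V$, the *induced algebra* $\mathbb C|_V$ consists of the restrictions of all polynomial operations that preserve $V$.

**Proposition 5** *(Hobby and McKenzie, 1988, 4.17, 4.20, 4.31, 5.7, 8.5 and 13.9) Suppose that $\mathbb C$ lies in a congruence modular variety and that $V$ is $\mu$-minimal.*

1. *If $\mu$ is nonabelian, then $|V|=2$ and $\mathbb C|_V$ has both lattice operations.*
2. *If $\mu$ is abelian, then $\mathbb C|_V$ is nilpotent of prime-power size. It has a Mal'cev operation that is a permutation in each argument when the other two are fixed.*

A relation $S$ is *rectangular at $i$* if $(a,u),(b,u),(a,v)\in S$ implies $(b,v)\in S$, where the $i$th coordinate is written first. We include the short proof of the next lemma.

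**Lemma 6** *(Kearnes and Szendrei, 2012) Let $\mathbb A_1,\dots,\mathbb A_n$ lie in a variety with a $k$-edge term, where $n\ge k$. Let $S$ be maximal among the subuniverses of $\prod\mathbb A_i$ that omit a tuple $y$. Suppose that, for each $i$, some $r^i\in S$ agrees with $y$ outside coordinate $i$. Then $S$ is rectangular at every coordinate.*

**Proof** By symmetry, consider coordinate 1. The pairs $(b,v)$ for which there exist $a,u$ with $(a,u),(b,u),(a,v)\in S$ form a subuniverse containing $S$. If it is larger than $S$, it contains $y=(b,v)$. The identities for $P$ then give

$$y=P\big((a,v),(a,u),(b,u);\,r^1,\dots,r^k\big)\in S,$$

a contradiction. ■

### 3.2. Linear Equations

A query over $\mathbf B^*$ becomes a query over $\mathbf B$ when each constant $b$ is replaced by a new free variable $z_b$. Setting $z_b=b$ recovers the original solution space. Hence $\mathcal C^t_{\rm UCQ}(\mathbf B^*)$ reduces to $\mathcal C^t_{\rm UCQ}(\mathbf B)$. Likewise, if all solution spaces over $\mathbf B$ are $(\Pi,d)$-algebraic, then so are those over $\mathbf B^*$.

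**Lemma 7** *For each $p\in\pi(\mathbf B)$ there is a map $\iota_p:\mathbb F_p\to B$ with the following property. For every linear system over $\mathbb F_p$, there is a conjunctive query over $\mathbf B^*$ of polynomial size that holds at $(\iota_p(z_1),\dots,\iota_p(z_N))$ exactly when $z$ solves the system.*

**Proof** Let $h$ map a subalgebra of $\mathbb A(\mathbf B^*)$ onto an affine algebra of size divisible by $p$. Identify $\mathbb F_p$ with a subgroup of the image, and choose $\iota_p$ with $h\iota_p=\mathrm{id}$. The relation $h(x)+h(y)=h(z)$ is a subpower, so a fixed query defines it. An equation in $N$ unknowns is expressed by a chain of $O(pN)$ copies of this query, with the partial sums existentially quantified. ■

## 4. Main Theorems

We now state our results and derive them from the theorems of Sections 5–8.

**Theorem 8** *Let $\mathbf B$ be a finite relational structure.*

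1. *Suppose that $\mathbf B$ has a $k$-edge polymorphism, that $R\subseteq B^n$ is a solution space, and that $y\notin R$. Then either $y_I\notin R_I$ for some $I$ with $|I|\le\max(k-1,2)$, or there are $p\in\pi(\mathbf B)$ and $f:B^n\to\mathbb F_p$ of degree at most $|B|/p$ such that $f$ vanishes on $R$ but not at $y$.*
2. *Let $\Pi$ be a finite nonempty set of primes. There is a $d$ such that all solution spaces over $\mathbf B$ are $(\Pi,d)$-algebraic if and only if $\mathbf B$ is modular and $\pi(\mathbf B)\subseteq\Pi$.*

**Proof** For Part 1, choose a minimal $I$ with $y_I\notin R_I$, and suppose that $|I|\ge\max(k,3)$. Apply Theorem 12 to $\mathbb A(\mathbf B^*)$ and $R_I$. It gives a coordinatewise map that sends $R_I$ into an orbit of a $p$-group and sends $y_I$ outside that orbit. By Theorem 14, a function of degree at most $|B|/p$ vanishes on the orbit but not at the image of $y_I$. The composition is the required $f$.

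The "if" direction of Part 2 follows, since the indicator of $x_I=y_I$ has degree at most $|I|$ over every field.

Conversely, suppose that $d$ exists. A $(\Pi,d)$-algebraic relation is determined by $|\Pi|$ subspaces of vector spaces of dimension $O(n^d)$. There are $2^{O(n^{2d})}$ choices, so $\mathbb A(\mathbf B)$ has few subpowers and $\mathbf B$ is modular.

Suppose that $q\in\pi(\mathbf B)\setminus\Pi$. Apply Lemma 7 to the equation $z_1+\dots+z_n=1$ over $\mathbb F_q$, and restrict to $z\in\{0,1\}^n$. We obtain $p\in\Pi$ and a multilinear polynomial $f$ over $\mathbb F_p$ of degree at most $d$, such that $f(0)\neq0$ and $f$ vanishes at all points of weight $1$ modulo $q$.

Choose a power $p^a>d$, and the least $w>0$ with $w\equiv0\pmod{p^a}$ and $w\equiv1\pmod q$. Since $\Pi$ is finite, $w$ is bounded independently of $n$. For large $n$, Ramsey's theorem gives a set $W$ of $w$ variables on which all monomials of each degree $j$ have a common coefficient $c_j$ in $f$. By Lucas's theorem,

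$$0=f(1_W)=\sum_{j\le d}c_j\binom wj=c_0=f(0),$$

a contradiction. ■

The bound $|B|/p$ is attained by $\mathbf Z_{p^h}$. The relation $\sum x_i=p^{h-1}$ has full proper projections. For large $n$, the last argument with $w=p^{h-1}$ shows that no function of degree below $p^{h-1}$ separates it from the zero tuple.

Theorem 12 applies to the idempotent reduct of any finite algebra with an edge term. The same proof therefore shows that *a finite algebra has few subpowers if and only if its subpowers are all $(\Pi,d)$-algebraic for some finite $\Pi$ and some $d$.*

**Corollary 9** *Let $\mathbf B$ be modular. If $m>1$ is squarefree and divisible by all primes in $\pi(\mathbf B)$, then $\mathcal C_{\rm CQ}(\mathbf B)$ reduces to $\mathcal C_{\rm CQ}(\mathbf Z_m)$. If $m$ is exactly the product of these primes, there is also a converse reduction.*

**Proof** Map an example $x$ to $v_d(x)$. By Theorem 8, membership in a solution space is expressed by $O(n^d)$ linear equations in $v_d(x)$ modulo each prime $p\mid m$. Multiplication by $m/p$ turns these into equations over $\mathbb Z_m$.

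Conversely, a solution space over $\mathbf Z_m$ is given by one linear system for each $p\mid m$. Map $x$ to the tuple of all $\iota_p(x_i\bmod p)$ and use Lemma 7. ■

**Theorem 10** *Let $k$ be least such that $\mathbf B$ has a $k$-edge polymorphism, and suppose that $k\ge3$. Then the number of $n$-ary solution spaces over $\mathbf B$ is $2^{\Theta(n^{k-1})}$.*

**Proof** The upper bound is Theorem 15. The lower bound is that of Berman et al. (2010), whose argument we recall. Let $\mathbb F$ be the free algebra on $x,y$ in the variety of $\mathbb A(\mathbf B)$. For each $(k-1)$-subset $I$ of $[m]$, take the tuple in $\{x,y\}^m$ that equals $y$ exactly on $I$. If one of these tuples were generated by the others, restriction to its set $I$ would give a $(k-1)$-cube term, and hence a $(k-1)$-edge term. So $\mathbb F^m$ has at least $2^{\binom m{k-1}}$ subuniverses. It embeds in the $|B|^2m$-th power of $\mathbb A(\mathbf B)$. ■

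**Theorem 11** *Let $\mathbf B$ be a finite relational structure, and fix $t\ge 1$.*

- *If $\mathbf B$ is modular and $|\pi(\mathbf B)|\le1$, then $\mathcal C^t_{\rm UCQ}(\mathbf B)$ is exactly learnable in polynomial time from improper equivalence queries with polynomially evaluable hypotheses. In particular, it is polynomially predictable.*
- *Otherwise, if $t\geq3$ and the LWE hypothesis holds, $\mathcal C^t_{\rm UCQ}(\mathbf B)$ is not polynomially predictable.*

**Proof** In the first case, all solution spaces are $(\{p\},d)$-algebraic for some fixed $p$ and $d$. Let $T$ be a union of $t$ of them. For $y\notin T$, multiply $t$ separating functions, one for each part. The product has degree at most $td$ and vanishes on $T$ but not at $y$. Hence

$$T=\{x : v_{td}(x)\in\operatorname{span}_{\mathbb F_p}v_{td}(T)\}.$$

The learner maintains a subspace $W$, initially zero, and proposes $\{x:v_{td}(x)\in W\}$. On receiving a counterexample $x$, it adds $v_{td}(x)$ to $W$. By the displayed equality, each hypothesis is contained in $T$. So each counterexample is positive and increases $\dim W$, and there are $O(n^{td})$ rounds.

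In the second case, we reduce from the problem $\mathcal D_{p,q}$ of Theorem 17. If $\pi(\mathbf B)$ contains distinct primes $p$ and $q$, encode each input bit twice, by $\iota_p$ and by $\iota_q$. Lemma 7 expresses each concept as a union of three queries over $\mathbf B^*$, and Section 3.2 removes the constants. If $\mathbf B$ is not modular, use Theorem 1. The problem $\mathcal D_{2,3}$ reduces to $\mathcal C_{\rm PF}$, because sums modulo a constant have formulas of polynomial size. ■

For instance, unions of three queries are learnable over $\mathbf Z_4$ and over the structure of Example 2. Under the LWE hypothesis, they are not learnable over $\mathbf Z_6$.

## 5. Localizing to Orbits of $p$-Groups

The following theorem is the main step. It shows that each constraint of large arity can be witnessed by a $p$-group.

**Theorem 12** *Let $\mathbb A$ be a finite idempotent algebra with a $k$-edge term, and let $R$ be a subpower of arity $n\ge\max(k,3)$. Suppose that $y\notin R$, but $y_I\in R_I$ for all $I\subsetneq[n]$. Then there exist*

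- *a prime $p\in\pi(\mathbb A)$,*
- *sets $U_i$ with $2\le|U_i|\le|A|$ and maps $\varepsilon_i:A\to U_i$, and*
- *a $p$-group $G\le\prod\operatorname{Sym}(U_i)$, transitive on each $U_i$, with an orbit $O\subseteq\prod U_i$,*

*such that $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ satisfies $\varepsilon(R)\subseteq O$ and $\varepsilon(y)\notin O$.*

The group will consist of twins of the identity, a device used by Kearnes (1999). A unary polynomial operation is such a *twin* if it has the form $F(x,\bar c)$, where $F$ is a polynomial operation and $F(x,\bar c')=x$ identically for some $\bar c'$. Twins are closed under composition. The next lemma is standard.

**Lemma 13** *In a nilpotent Mal'cev algebra whose size is a power of $p$, every permutation that is a twin of the identity has $p$-power order.*

**Proof** Take a central series $1=\zeta_0\ge\dots\ge\zeta_h=0$. It suffices to show that if a twin $g=F(\cdot,\bar c)$ is the identity modulo $\zeta_j$, then some $g^{p^a}$ is the identity modulo $\zeta_{j+1}$. Work modulo $\zeta_{j+1}$. For $u\mathrel{\zeta_j}v$, Proposition 4(3) gives

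$$g(u)=F\big(\mathsf d(u,v,v),\mathsf d(\bar c',\bar c',\bar c)\big)=\mathsf d(u,v,g(v)).$$

Thus $g$ is a translation of the abelian group on each $\zeta_j$-class. These are $p$-groups by Proposition 4(4). ■

**Proof** (Theorem 12) We proceed in five steps.

*Step 1: reducing the relation.* Let $\mathbb A_i$ be the $i$th projection of $R$, so that $y\in\prod A_i$. Extend $R$ to a subuniverse $S$ of $\prod\mathbb A_i$ that is maximal subject to omitting $y$. For each $i$, some $r^i\in S$ differs from $y$ exactly at $i$.

Put $a\mathrel{\delta_i}b$ if $a$ and $b$ have a common completion to a tuple of $S$ when placed in coordinate $i$. By Lemma 6, they then have the same completions. So $\delta_i$ is a congruence of $\mathbb A_i$, and $S$ is a union of classes of $\prod\delta_i$. Factor out the $\delta_i$, keeping the notation. The relation $S$ is still subdirect and maximal subject to omitting $y$. In addition,

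$$\text{no two tuples of }S\text{ differ in exactly one coordinate.}\tag{1}$$

Write $b_i$ for the $i$th entry of $r^i$, so that $b_i\ne y_i$.

An *$S$-operation* is a term operation of $\prod\mathbb A_i$ with some arguments replaced by constants from $S$. It acts coordinatewise and preserves $S$. By subdirectness, every polynomial operation of $\mathbb A_i$ lifts to an $S$-operation. Maximality of $S$ gives:

$$\text{for each }z\notin S\text{, some unary }S\text{-operation maps }z\text{ to }y.\tag{2}$$

For a unary $S$-operation $f$, the tuples $f(y)$ and $f(r^i)\in S$ agree outside coordinate $i$. By (1), for each $i$,

$$f(y)\notin S\iff f_i(b_i)\ne f_i(y_i).\tag{3}$$

*Step 2: a common retraction.* Choose a unary $S$-operation $f$ with $f(y)\notin S$ whose range is as small as possible. By (2), some $g$ has $gf(y)=y$. Let $e$ be an idempotent power of $gf$. Then $e(y)=y$, and the range $U=\prod U_i$ of $e$ again has the least possible size. By (1), $e(r^i)=r^i$, so $b_i,y_i\in U_i$.

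For any unary $S$-operation $f$ with range in $U$, and any $i$, we claim that

$$f\text{ permutes }U\iff f_i\text{ permutes }U_i\iff f_i(b_i)\ne f_i(y_i).\tag{4}$$

The forward implications are clear. The last condition gives $fe(y)\notin S$ by (3). Minimality then gives $|f(U)|\ge|U|$, which is the first condition.

*Step 3: the $U_i$ are minimal sets.* Let $\mu_i$ be the congruence of $\mathbb A_i$ generated by $(b_i,y_i)$. Given $a\ne a'$ in $A_i$, take $s\in S$ with $s_i=a$, and change this entry to $a'$ to obtain $z$. By (1) and (2), some $g$ maps $z$ to $y$, and then $g(s)=r^i$ by (1). Thus $g_i$ maps $(a,a')$ to $(b_i,y_i)$. It follows that $\mu_i$ is the least nonzero congruence of $\mathbb A_i$.

The map $e_i$ has range $U_i$ and separates $b_i$ from $y_i$. Suppose that a unary polynomial operation $h$ of $\mathbb A_i$ has range in $U_i$ and is nonconstant on a $\mu_i$-class. As an equivalence relation, $\mu_i$ is generated by the polynomial images of $(b_i,y_i)$. So $hh'(b_i)\ne hh'(y_i)$ for some polynomial operation $h'$. Lift $hh'$, compose with $e$, and apply (4). This shows that $hh'$ permutes $U_i$, so $h$ has range $U_i$. Hence $U_i$ is $\mu_i$-minimal.

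Suppose that $\mu_i$ is nonabelian. By Proposition 5, $U_i=\{b_i,y_i\}$, and some polynomial operation satisfies $x\wedge y_i=x$ and $x\wedge b_i=b_i$ on $U_i$. Lift it to an $S$-operation with range in $U$. Choose $j,l$ so that $i,j,l$ are distinct. By (4) at coordinate $i$, the map $x\mapsto x\wedge r^j$ permutes $U$ and the map $x\mapsto x\wedge r^i$ does not. But these maps have the same $l$th component, which contradicts (4) at coordinate $l$.

So each $\mu_i$ is abelian. The algebra induced on $U_i$ is therefore nilpotent and Mal'cev, and its size is a power of a prime $p_i$.

*Step 4: the group.* Let $O=S\cap U=e(S)$, and fix $o\in O$. Lift the Mal'cev operation on $U_1$ given by Proposition 5 to an $S$-operation $M$ with range in $U$. By (4), the maps $T_c(x)=M(x,o,c)$ for $c\in O$, and the map $x\mapsto M(o,o,x)$, all permute $U$. They preserve $S$, so they also permute $O$.

Let $G$ be the group of permutations of $U$ generated by the $g_c=T_o^{-1}T_c$, $c\in O$. As $c$ runs through $O$, so does $g_c(o)=T_o^{-1}M(o,o,c)$. Thus $O$ is an orbit of $G$. It projects onto each $U_i$, so $G$ is transitive on each $U_i$.

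On $U$, the map $T_o^{-1}$ is a power of $T_o$, and $g_o$ is the identity. So the $i$th component of each $g_c$ is a twin of the identity in the algebra induced on $U_i$. The same holds for every element of $G$, which is a product of such generators. By Lemma 13, the $i$th projection of $G$ is a $p_i$-group.

*Step 5: the prime.* Partition the coordinates into blocks according to the value of $p_i$. The projections of $G$ onto the blocks have coprime orders, so $G$ is their direct product. Hence $O$ is the product of its projections onto the blocks. If there were several blocks, then on each block $y$ would agree with some $r^i\in O$, and we would have $y\in O$. So all $p_i$ equal one prime $p$, and $G$ is a $p$-group.

Let $N$ be the $\mu_1$-class of $y_1$. By Proposition 4(2), it is an affine subalgebra of $\mathbb A_1$, and $e_1$ is an endomorphism of its group with zero $y_1$. The image $N\cap U_1$ contains $b_1$ and $y_1$ and is a congruence class of the algebra induced on $U_1$. By Proposition 4(4), its size is divisible by $p$. Thus $p$ divides $|N|$, and $p\in\pi(\mathbb A)$.

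Finally, let $\varepsilon_i$ be the quotient map by $\delta_i$ followed by $e_i$, extended arbitrarily to all of $A$. ■

## 6. Equations for Orbits

We define an orbit by sifting a point through a stabilizer chain, as in the method of Sims (1970), and we bound the degree of the whole computation.

**Theorem 14** *Let $G\le\prod_{i=1}^n\operatorname{Sym}(U_i)$ be a $p$-group that is transitive on each $U_i$, and let $p^h=\max|U_i|>1$. Each orbit of $G$ on $U=\prod U_i$ is the common zero set of functions $U\to\mathbb F_p$ of degree at most $p^{h-1}$.*

**Proof** Write $|U_i|=p^{h_i}$. The Sylow $p$-subgroups of $\operatorname{Sym}(U_i)$ are iterated wreath products of cyclic groups of order $p$. We may therefore identify $U_i$ with $\mathbb F_p^{h_i}$ so that every $g\in G$ acts in the form

$$x_{i,j}\mapsto x_{i,j}+\varphi_{g,i,j}(x_{i,1},\dots,x_{i,j-1}).\tag{5}$$

Call $x_{i,j}$ a *digit of level $j$*, and let $x^{(j)}$ be the vector of all digits of level $j$.

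Let $O$ be the orbit of a point $o$. Let $G_j$ be the subgroup of those $g$ for which $g(o)$ agrees with $o$ on levels $1,\dots,j$. By (5), the map $\lambda_j(g)=g(o)^{(j)}-o^{(j)}$ is a homomorphism on $G_{j-1}$ with kernel $G_j$. Choose elements $g_{j,l}\in G_{j-1}$ whose images form a basis of its range. For a vector $a$ over $\mathbb F_p$, put $w_j(a)=\prod_l g_{j,l}^{a_l}$, with exponents in $\{0,\dots,p-1\}$ and factors in a fixed order.

These elements represent the cosets of $G_j$ in $G_{j-1}$. So each $x\in O$ has the form $w_1(a^1)\cdots w_h(a^h)o$. Set $z_j=w_1(a^1)\cdots w_j(a^j)o$ and $z_0=o$. The point $w_j(a^j)\cdots w_h(a^h)o$ agrees with $o$ below level $j$, so (5) gives

$$x^{(j)}=z_{j-1}^{(j)}+\sum_l a^j_l\,\lambda_j(g_{j,l}).\tag{6}$$

Let $L_j$ be a linear left inverse of the map $a\mapsto\sum_l a_l\lambda_j(g_{j,l})$. For an arbitrary $x\in U$, define recursively

$$a^j(x)=L_j\big(x^{(j)}-z_{j-1}(x)^{(j)}\big),\qquad z_j(x)=w_1(a^1(x))\cdots w_j(a^j(x))\,o.$$

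Then $z_h(x)\in O$ for all $x$, and by (6), $z_h(x)=x$ for $x\in O$. Thus $O$ is the common zero set of the digits of $z_h(x)-x$.

Call a map $Z:U\to U$ *graded* if, for each $s$, its digits of level $s$ have degree at most $p^{s-1}$. It remains to show that $z_h$ is graded.

*Claim.* Suppose that $Z$ is graded and always agrees with $o$ below level $j$. Let $g\in G_{j-1}$, and let $a:U\to\mathbb F_p$ have degree at most $p^{j-1}$. Then $x\mapsto g^{a(x)}Z(x)$ is graded and agrees with $o$ below level $j$.

To prove the claim, let $Y$ be the set of points that agree with $o$ below level $j$. It is invariant under $g$. Functions on $Y$ are polynomials in the digits of levels at least $j$. Give a digit of level $s$ the weight $p^{s-1}$, and put $\Delta f=f\circ g-f$. If $\xi$ is a digit of level $s\geq j$, then by (5), $\Delta\xi$ has weighted degree at most

$$(p-1)(p^{j-1}+\dots+p^{s-2})=p^{s-1}-p^{j-1}.$$

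Expanding monomials shows that $\Delta$ lowers the weighted degree of every polynomial by at least $p^{j-1}$, where a polynomial of negative degree is zero. For $0\le a<p$ we have

$$\xi\circ g^a=\sum_{r=0}^{p-1}\binom ar\Delta^r\xi,$$

and $\binom ar$ is a polynomial of degree $r$ in $a$ over $\mathbb F_p$. Substitute $a(x)$ and $Z(x)$. Each nonzero summand has degree at most $rp^{j-1}+(p^{s-1}-rp^{j-1})=p^{s-1}$. This proves the claim.

We now show by induction that the entries of $a^j$ have degree at most $p^{j-1}$ and that $z_j$ is graded. The constant map $z_0$ is graded. If $z_{j-1}$ is graded, the bound for $a^j$ follows from its definition. Applying the claim to the factors of $w_1\cdots w_j$ from right to left, starting with the constant map $o$, shows that $z_j$ is graded. ■

## 7. Counting Solution Spaces

In this section we show that each coordinate contributes only $O(n)$ bits beyond the small projections.

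**Theorem 15** *A finite algebra $\mathbb A$ with a $k$-edge term has $2^{O(n^{k-1}+n^2)}$ subpowers of arity $n$.*

**Lemma 16** *Let $\mathbb A$ be a finite algebra in a congruence modular variety, and let $\mathbb D\le\mathbb A^n$. Each congruence of $\mathbb D$ has at most $(|A|+2)^{n|A|}$ lower covers.*

**Proof** Let $\eta_i$ be the kernel of the projection of $\mathbb D$ onto $[i]$. By modularity, the interval between $\eta_i$ and $\eta_{i-1}$ embeds in the congruence lattice of the $i$th projection of $\mathbb D$. So the congruence lattice of $\mathbb D$ has height at most $n|A|$.

First, suppose that $\gamma$ covers $\alpha$ and that $[\gamma,\gamma]\le\alpha$. We show that each $\gamma$-class contains at most $|A|$ classes of $\alpha$. Let $i$ be least with $\gamma\wedge\eta_i\le\alpha$, and put $\sigma=\gamma\wedge\eta_{i-1}$. Then $\gamma=\sigma\vee\alpha=\sigma\circ\alpha$, by Proposition 4(1). So every $\alpha$-class within $a/\gamma$ meets $a/\sigma$. Two elements of $a/\sigma$ with the same $i$th entry are $\alpha$-related, which gives the bound.

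Next, we show that an interval of height two, from $\alpha$ to $\beta$, has at most $|A|+2$ intermediate elements. Let these be $\gamma_1,\dots,\gamma_L$, with $L\ge3$. We have

$$[\beta,\beta]=[\gamma_1\vee\gamma_2,\gamma_1\vee\gamma_3]\le\gamma_1\vee(\gamma_2\wedge\gamma_3)=\gamma_1,$$

and by symmetry $[\beta,\beta]\le\alpha$. In particular, the $\gamma_j$ permute. Fix $(a,b)\in\gamma_1\setminus\alpha$. For each $j\ge3$, choose $c_j$ with $a\mathrel{\gamma_2}c_j\mathrel{\gamma_j}b$. If $c_j\mathrel\alpha c_l$ for some $j\ne l$, then $(c_j,b)\in\gamma_j\wedge\gamma_l=\alpha$, and so $(a,b)\in\gamma_1\wedge\gamma_2=\alpha$, which is false. Thus the $c_j$ lie in distinct $\alpha$-classes within $a/\gamma_2$, and $L-2\le|A|$.

Finally, fix a congruence $\theta$ and a maximal chain $\theta=\delta_0>\dots>\delta_H=0$. Let $\Gamma_s$ be the set of lower covers of $\theta$ that contain $\delta_s$. If $\Gamma_s\ne\Gamma_{s-1}$, fix $\gamma_0\in\Gamma_s\setminus\Gamma_{s-1}$. For any other $\gamma$ in this difference, modularity shows that $\gamma'=(\gamma\wedge\gamma_0)\vee\delta_{s-1}$ covers $\gamma\wedge\gamma_0$. So $\gamma'\in\Gamma_{s-1}$, and $\gamma$ lies in the height-two interval from $\gamma'\wedge\gamma_0$ to $\theta$. Each $\gamma'$ therefore accounts for at most $|A|$ choices of $\gamma$. This gives $|\Gamma_s|\le(|A|+1)|\Gamma_{s-1}|+1$. Since $\Gamma_0$ is empty and $H\le n|A|$, the lemma follows. ■

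**Proof** (Theorem 15) Let $R\le\mathbb A^n$ be nonempty, with unary projections $\mathbb A_i$. For $i\ge2$, let $\theta_i$ be the transitive closure of

$$\{(a,b):(u,a),(u,b)\in R_{[i]}\text{ for some }u\}.$$

This is a congruence of $\mathbb A_i$. Define a homomorphism $h_i:R_{[i-1]}\to\mathbb A_i/\theta_i$ by sending $u$ to the class of any $a$ with $(u,a)\in R_{[i]}$.

We claim that $y\in A^i$ lies in $R_{[i]}$ if and only if

- $y_I\in R_I$ for all $I\subseteq[i]$ with $|I|<k$,
- $y_{[i-1]}\in R_{[i-1]}$, and
- $h_i(y_{[i-1]})=y_i/\theta_i$.

The conditions are clearly necessary. Suppose that they hold but $y\notin R_{[i]}$. A minimal $I$ with $y_I\notin R_I$ contains $i$ and has at least $k$ elements. Extend $R_I$ to a subuniverse $S$ of $\mathbb A^I$ that is maximal subject to omitting $y_I$. By Lemma 6, $\theta_i$-related elements are interchangeable in coordinate $i$ of $S$. By the last condition, $(y_{[i-1]},a)\in R_{[i]}$ for some $a\mathrel{\theta_i}y_i$. Hence $y_I\in S$, a contradiction.

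So $R$ is determined by its projections of arity below $k$, the congruences $\theta_i$, and the maps $h_i$. The first two items allow $2^{O(n^{k-1})}$ choices. Once $R_{[i-1]}$ is known, the kernel of $h_i$ is reached from the top congruence by fewer than $|A|$ covering steps. By Lemma 16, there are $2^{O(n)}$ choices for this kernel, and hence for $h_i$. Multiplying over $i$ completes the proof. ■

## 8. Hardness From Two Primes

For distinct primes $p,q$, the problem $\mathcal D_{p,q}$ has examples $z\in\{0,1\}^N$ and concepts $\bigvee_{j=0}^2(E_j\wedge E_j')$. Here each $E_j$ is a linear equation modulo $p$, and each $E'_j$ is a linear equation modulo $q$.

The reduction below combines familiar ideas, and we include it to make Theorem 11 self-contained. It presents decryption as a concept (Kearns and Valiant, 1994; for lattices, Klivans and Sherstov, 2009), and it lowers degree by splitting a modulus into two prime powers (Barrington et al., 1994).

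**Theorem 17** *Under the LWE hypothesis, $\mathcal D_{p,q}$ is not polynomially predictable.*

**Proof** Let $Q_1$ and $Q_2$ be the least powers of $p$ and $q$ that are at least $n^{2/5}$, and put $Q=Q_1Q_2$. Write $(a,b)\in\mathbb Z_Q^{n+1}$ in unary, using $(n+1)Q$ bits $\beta_\nu$. Let $z(a,b)$ list all products of fewer than $\max(Q_1,Q_2)$ of these bits. Its length is $N=2^{O(n^{2/5}\log n)}$.

Fix a secret $s$. The value $L=b-\langle a,s\rangle$ is congruent modulo $Q$ to a sum $X=\sum w_\nu\beta_\nu$, with nonnegative integer weights that depend only on $s$. Modulo $p$, the functions $\binom Xr$ for $r<Q_1$ have period $Q_1$, by Lucas's theorem. By triangularity, they span all functions of that period. Moreover, $\binom Xr$ has degree at most $r$ in the bits, because it is the coefficient of $\xi^r$ in

$$\prod_\nu\big(1+\beta_\nu((1+\xi)^{w_\nu}-1)\big).$$

So any condition on $L\bmod Q_1$ is a single linear equation modulo $p$ in $z(a,b)$. The same holds for $Q_2$ and $q$.

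Choose integers with $c_1Q_2-c_2Q_1=1$. In $\mathbb R/\mathbb Z$, put $u=c_1L/Q_1$ and $v=c_2L/Q_2$, so that $u-v=L/Q$. Write $\|\cdot\|$ for distance to zero. By the preceding paragraph,

$$\bigvee_{j=0}^2\Big(\|u-j/3\|\le\tfrac16\ \wedge\ \|v-j/3\|\le\tfrac14\Big)$$

is a concept of $\mathcal D_{p,q}$. It is true when $\|L/Q\|\le1/12$ and false when $\|L/Q\|>5/12$.

Suppose that a predictor exists, and run it with $\epsilon=1/10$, enforcing its time bound. To supply an example, draw a pair $(a,b)$ from the source and a uniform bit $\tau$. Return $z(a,b+\tau\lfloor Q/2\rfloor)$ with label $1-\tau$. Generate the element to be predicted in the same way.

For an LWE source and large $n$, a label agrees with the concept whenever $|e|\le Q/24$. This fails with probability $\exp(-\Omega(n^{3/5}))$. Only $N^{O(1)}$ samples are drawn, so the predictor outputs the final label $1-\tau$ with probability at least $9/10-o(1)$. For a uniform source, the final $\tau$ is independent of all that the predictor sees, so this probability is at most $1/2$. We have a distinguisher that runs in time $N^{O(1)}=2^{o(\sqrt n)}$, contrary to the hypothesis. ■

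## 9. Open Issues

Two questions about Theorem 11 remain. The first is whether its negative half holds for $t=2$ under a standard assumption. Our reduction covers a circle with three arcs, and two do not suffice. The second is whether membership queries make bounded unions learnable over every modular structure, regardless of the number of primes.

## References

E. Aichinger. Bounding the free spectrum of nilpotent algebras of prime power order. *Israel J. Math.*, 230, 2019.

D. Barrington, R. Beigel, and S. Rudich. Representing Boolean functions as polynomials modulo composite numbers. *Comput. Complexity*, 4, 1994.

D. Barrington, H. Straubing, and D. Thérien. Non-uniform automata over groups. *Inf. Comput.*, 89, 1990.

L. Barto. Finitely related algebras in congruence modular varieties have few subpowers. *J. Eur. Math. Soc.*, 20, 2018.

J. Berman, P. Idziak, P. Marković, R. McKenzie, M. Valeriote, and R. Willard. Varieties with few subalgebras of powers. *Trans. Amer. Math. Soc.*, 362, 2010.

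D. Boneh, Y. Ishai, A. Passelègue, A. Sahai, and D. Wu. Exploring crypto dark matter. In *TCC*, 2018.

A. Bulatov, P. Mayr, and Á. Szendrei. The subpower membership problem for finite algebras with cube terms. *Log. Methods Comput. Sci.*, 15, 2019.

J. Bulín and M. Kompatscher. Polynomial definability in constraint languages with few subpowers. arXiv:2305.01984, 2023.

H. Chen and M. Valeriote. Learnability of solutions to conjunctive queries. *J. Mach. Learn. Res.*, 20, 2019.

Y. Chen, L. Ji, and W. Li. Learning with alternating moduli, Arora–Ge over composite moduli, and weak PRFs. Cryptology ePrint 2025/968, 2025.

R. Freese and R. McKenzie. *Commutator Theory for Congruence Modular Varieties*. Cambridge University Press, 1987.

D. Geiger. Closed systems of functions and predicates. *Pacific J. Math.*, 27, 1968.

D. Helmbold, R. Sloan, and M. Warmuth. Learning integer lattices. *SIAM J. Comput.*, 21, 1992.

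D. Hobby and R. McKenzie. *The Structure of Finite Algebras*. American Mathematical Society, 1988.

P. Idziak, P. Marković, R. McKenzie, M. Valeriote, and R. Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM J. Comput.*, 39, 2010.

K. Kearnes. Congruence modular varieties with small free spectra. *Algebra Universalis*, 42, 1999.

K. Kearnes and Á. Szendrei. Clones of algebras with parallelogram terms. *Internat. J. Algebra Comput.*, 22, 2012.

M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM*, 41, 1994.

A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *J. Comput. Syst. Sci.*, 75, 2009.

C. Peikert, O. Regev, and N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. In *STOC*, 2017.

L. Pitt and M. Warmuth. Prediction-preserving reducibility. *J. Comput. Syst. Sci.*, 41, 1990.

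O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56, 2009.

C. Sims. Computational methods in the study of permutation groups. In *Computational Problems in Abstract Algebra*. Pergamon, 1970.
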